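\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\ox}{\otimes}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Iacc}{I_{\mathrm{acc}}}
\newcommand{\PP}{P^{\leftrightarrow}}
\newcommand{\LL}{L_W^{\leftrightarrow}}
\newcommand{\LLb}{\overline{L}{}_W^{\leftrightarrow}}

\begin{document}

\title{\textbf{Weak locking beats the repeaterless bound of the\\ pure-loss channel, but by at most a factor of two}}
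\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much key can be gained on a pure-loss optical channel by judging secrecy with the accessible information instead of the composable criterion. With two-way public discussion and unlimited energy, the composable key capacity at transmissivity $\eta$ is $-\log(1-\eta)$. We prove that the weak locking capacity in the same setting is strictly larger, and at most twice as large. For $\eta\le\frac12$ the ratio lies between $1.44$ and $2$.

The upper bound comes from an attack that uses no quantum memory. After any adaptive protocol with $n$ channel uses and no pre-shared key, an eavesdropper who has heterodyned the lost light finds the key in at most $(1-\eta)^{-2n}$ guesses on average, where runs in which the users' keys differ count as zero. This exponent is optimal for every $\eta\le\frac12$. The resulting capacity bound is a strong converse. It also holds if pre-shared key is allowed and subtracted from the output, and it holds across every cut of a pure-loss network. Thus limiting the eavesdropper's quantum storage cannot change the linear decay of the key rate with $\eta$.

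If the sender is classical and emits coherent states, the gain over the composable capacity vanishes to first order as $\eta\to0$.
\end{abstract}

\section{Introduction}

A key can be nearly independent of the outcome of every measurement an eavesdropper might make, and yet be strongly correlated with her quantum system. This consequence of information locking~\cite{DHLST} is the reason why the accessible information was abandoned as the security criterion of quantum key distribution (QKD)~\cite{KRBM}. Lloyd~\cite{Lloyd} proposed to exploit the effect instead, in particular on lossy optical lines, and Guha \emph{et al.}~\cite{Guha} defined the corresponding locking capacities. Winter~\cite{Winter} showed that the reward can be enormous: there are channels of private capacity one bit whose weak locking capacity is arbitrarily large. He interpreted this as a statement about QKD under a known collective attack, introduced an amortized capacity in which pre-shared key is paid for, and asked about the pure-loss channel.

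For QKD, the relevant version of that question has high loss and public discussion, a setting left largely open in~\cite{Guha}. There the composable key rate is limited by the repeaterless bound~\cite{TGW,PLOB}, which is linear in the transmissivity. Can a weaker notion of secrecy escape this law? We show that it can gain a constant factor, and no more.

\medskip
Logarithms are natural. We write $\ket{\alpha}$ for a coherent state, and $\gamma_t(z)=(\pi t)^{-1}e^{-|z|^2/t}$ for the complex Gaussian density of variance $t$. The \emph{pure-loss channel} of transmissivity $0<\eta<1$ has the dilation
\[
  V\ket{\alpha}^A=\ket{\sqrt\eta\,\alpha}^B\ox\ket{\sqrt{1-\eta}\,\alpha}^E,
  \qquad\text{and we put}\quad r:=\frac{\eta}{1-\eta}.
\]
In a \emph{protocol}, Alice and Bob start from a product state. In finitely many rounds they apply arbitrary local instruments, exchange public messages from countable alphabets, and use the channel $n$ times. They may also use noiseless quantum channels of total dimension $d$, which Eve cannot see; this covers a pre-shared key with $d$ values. The schedule of channel uses is fixed, everything else is adaptive, and there is no energy constraint. At the end they output $K,K'\in\{1,\ldots,N\}$, while Eve holds $E^n$ and the public transcript $U$.

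The protocol has \emph{error} $\epsilon$ if $\Pr\{K\ne K'\}\le\epsilon$. It is \emph{$\delta$-weakly-locked} if for every measurement on $E^n$, which may depend on $U$, the outcome $J$ satisfies
\begin{equation}
  \label{eq:locked}
  \bigl\|\mathbb{P}(K,U,J)-\mathbb{U}_N\ox\mathbb{P}(U,J)\bigr\|_1\le\delta,
\end{equation}
where $\mathbb{U}_N$ is the uniform distribution. Letting $\epsilon,\delta\to0$ as $n\to\infty$, we define
\begin{align*}
  \LL(\eta)&:=\text{the supremum of the rates }\tfrac1n\log N\text{ attainable with }d=1,\\
  \LLb(\eta)&:=\text{the supremum of the rates }\tfrac1n\log(N/d)\text{ attainable with }\log d=O(n).
\end{align*}
These are the two-way versions of the weak locking capacity and of the amortized capacity of~\cite{Winter}. The composable two-way key capacity is~\cite{PLOB,WTB}
\[
  \PP(\eta)=-\log(1-\eta)=\log(1+r).
\]
We shall prove that, for all $0<\eta<1$,
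\begin{equation}
  \label{eq:main}
  \PP(\eta)\;<\;1+\Bigl(2-\frac1\eta\Bigr)\PP(\eta)\;\le\;\LL(\eta)\;\le\;\LLb(\eta)\;\le\;2\PP(\eta).
\end{equation}

\begin{remark}
The converses of~\cite{TGW,PLOB,WTB} let Eve keep her quantum system, and so does the one of Pan \emph{et al.}~\cite{Pan} for an eavesdropper who collects only part of the light. They do not apply to criterion~(\ref{eq:locked}), and the examples in~\cite{Winter,CEHHOR} show that the difference can be unbounded. The general argument known to us that does survive is to publish Eve's measurement outcomes and count the entanglement that remains. It leads to the entanglement cost, which for this channel grows like $\eta\log(1/\eta)$ at small $\eta$~\cite{Wilde}, and so leaves room for an unbounded gain.

In the other direction, Lupo and Lloyd~\cite[Eq.~(14)]{LupoLloyd} stated that reverse reconciliation with recycled key yields $\PP(\eta)$ plus one full bit per mode, at any distance. By~(\ref{eq:main}) this rate cannot be attained for any $\eta<\frac12$; it already conflicts with the entanglement cost argument. Our lower bound uses the same optical resource as their proposal and shows that it does give a gain.
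\end{remark}

The heart of the paper is an operator inequality, proved in Section~\ref{sec:ineq}, which compares the channel under a heterodyne attack with an entanglement-breaking one. In Section~\ref{sec:upper} we deduce a bound on the number of guesses Eve needs, show that its exponent is exact for $\eta\le\frac12$, and obtain the upper bound in~(\ref{eq:main}). Section~\ref{sec:lower} gives the lower bound, Section~\ref{sec:laser} treats coherent-state protocols, and Section~\ref{sec:conclusion} lists what remains open.

\section{An operator inequality for the heterodyne attack}
\label{sec:ineq}

Let Eve heterodyne her mode and multiply the outcome by $\sqrt r$, so that it estimates Bob's amplitude with noise $\gamma_r$. The channel becomes the instrument
\[
  \cK_j(\rho)=K_j\rho K_j^\dagger,\qquad
  K_j=(\pi r)^{-1/2}\,\bra{j/\sqrt r}^E\,V,\qquad j\in\CC,
\]
with respect to Lebesgue measure $dj$. We compare it with the intercept-resend instrument
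\[
  \cM_j(\rho)=(\tr M_j\rho)\,\proj{j},\qquad
  M_j=\int\gamma_\eta(j-\sqrt\eta\,z)\,\proj{z}\,\frac{dz}{\pi}.
\]
For $n$ modes with transmissivities $\eta_1,\ldots,\eta_n$ and $j\in\CC^n$, the same symbols denote the tensor products. We also write
\[
  \gamma(j)=\prod_i\gamma_{r_i}(j_i),\qquad \Theta=\prod_i(1-\eta_i)^{-2}.
\]

Comparison with an entanglement-breaking channel is the method of~\cite{PLOB,WTB}. Here it cannot be done outcome by outcome, because no multiple of $\cM_j$ dominates $\cK_j$. The remedy is to let Eve add noise to her data, an idea familiar from the intrinsic information~\cite{MaurerWolf} and from the auxiliary eavesdropper of Gohari and Anantharam~\cite{GA}. The proof is a heat flow argument in the style of~\cite{CLL}; its use of holomorphy was suggested by Janson's inequality~\cite{Janson}.

\begin{proposition}
\label{prop:ineq}
Let $\varphi:\CC^n\to(0,\infty)$ be measurable, with $\varphi$ and $1/\varphi$ bounded. Then the map
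\[
  \Theta\int\frac{\cM_j}{\varphi(j)}\,dj\;-\;\int\frac{\cK_j}{(\varphi*\gamma)(j)}\,dj
\]
is completely positive.
\end{proposition}

\begin{proof}
Let $e_\alpha=e^{|\alpha|^2/2}\ket{\alpha}$. The \emph{kernel} of a map $\mathcal C$ is
$\bra{e_\beta}\,\mathcal C(\ket{e_\alpha}\!\bra{e_{\alpha'}})\,\ket{e_{\beta'}}$,
regarded as a matrix with row index $(\alpha,\beta)$ and column index $(\alpha',\beta')$. Take finite sums $f=\sum_l f_l\ox e_{\alpha_l}$ and $g=\sum_m g_m\ox e_{\beta_m}$, with $f_l,g_m$ in a reference space. Then $\bra g(\id\ox\,\mathcal C)(\proj f)\ket g$ is the quadratic form of the kernel at the coefficients $\langle g_m|f_l\rangle$. Such sums are dense, and both integrals in the statement are dominated by multiples of channels. So it suffices to show that the kernel of the difference is positive semidefinite.

\emph{1. An interpolating family.} Consider first one mode. For $1-\eta\le\lambda\le1$ put $\sigma=\lambda-1+2\eta$ and
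\begin{align*}
  v&=\beta'-j, & y&=(1-\lambda)\beta'+\lambda j-\sqrt\eta\,\alpha,\\
  v^*&=\bar\beta-\bar\jmath, & y^*&=(1-\lambda)\bar\beta+\lambda\bar\jmath-\sqrt\eta\,\bar\alpha'.
\end{align*}
The star is only a label; it is complex conjugation when $(\alpha,\beta)=(\alpha',\beta')$. Define the kernel
\begin{equation}
  \label{eq:Gamma}
  \Gamma_{\lambda,j}=\frac{\lambda^3}{\pi\sigma}
  \exp\Bigl(\alpha\bar\alpha'+\bar\beta\beta'-\lambda vv^*-\frac{yy^*}{\sigma}\Bigr).
\end{equation}
Expanding the exponent gives
$\Gamma_{\lambda,j}=\kappa(\alpha,\beta)\,\overline{\kappa(\alpha',\beta')}\;e^{a\alpha\bar\alpha'+b\bar\beta\beta'}$, where
\[
  a=1-\frac\eta\sigma,\qquad b=(1-\lambda)\Bigl(1-\frac{1-\lambda}{\sigma}\Bigr),
\]
\[
  \kappa(\alpha,\beta)=\sqrt{\frac{\lambda^3}{\pi\sigma}}\,
  \exp\Bigl(\frac{\sqrt\eta}{\sigma}\,\alpha\bigl((1-\lambda)\bar\beta+\lambda\bar\jmath\bigr)
  +\lambda\Bigl(1-\frac{1-\lambda}{\sigma}\Bigr)\bar\beta j
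  -\frac12\Bigl(\lambda+\frac{\lambda^2}{\sigma}\Bigr)|j|^2\Bigr).
\]
Since $1-\lambda\le\eta\le\sigma$, we have $a,b\ge0$. The exponential series then shows that $\Gamma_{\lambda,j}$ is positive semidefinite.

At $\lambda=1-\eta$ we have $\sigma=\eta$, $a=b=0$ and
\[
  \kappa=\frac{1-\eta}{\sqrt{\pi r}}
  \exp\Bigl(\sqrt\eta\,\alpha\bar\beta+\frac{1-\eta}{\sqrt\eta}\,\alpha\bar\jmath-\frac{|j|^2}{2r}\Bigr)
  =(1-\eta)\bra{e_\beta}K_j\ket{e_\alpha}.
\]
So $\Gamma_{1-\eta,j}$ is the kernel of $(1-\eta)^2\cK_j$. At $\lambda=1$, eq.~(\ref{eq:Gamma}) is the product of
\[
  e^{\bar\beta\beta'-vv^*}=\langle e_\beta\proj{j}e_{\beta'}\rangle
  \qquad\text{and}\qquad
  \frac{1}{2\pi\eta}\,e^{\alpha\bar\alpha'-yy^*/2\eta}=\bra{e_{\alpha'}}M_j\ket{e_\alpha},
\]
the latter by polarization of $\bra\alpha M_j\ket\alpha=\gamma_{2\eta}(j-\sqrt\eta\,\alpha)$. So $\Gamma_{1,j}$ is the kernel of $\cM_j$.

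\emph{2. Its evolution.} With $\partial=\partial/\partial j$ and $\bar\partial=\partial/\partial\bar\jmath$, we claim that
\begin{equation}
  \label{eq:pde}
  \partial_\lambda\Gamma=\frac1{\lambda^2}\,\partial\bar\partial\Gamma
  -\frac2\lambda\bigl[\partial(v\Gamma)+\bar\partial(v^*\Gamma)\bigr]+2vv^*\Gamma.
\end{equation}
Indeed, $\partial\Gamma=\lambda(v^*-y^*/\sigma)\Gamma$ and $\bar\partial\Gamma=\lambda(v-y/\sigma)\Gamma$. Hence the first two terms on the right, divided by $\Gamma$, are
\[
  \Bigl(v-\frac y\sigma\Bigr)\Bigl(v^*-\frac{y^*}\sigma\Bigr)-\frac1\lambda-\frac1\sigma
  \qquad\text{and}\qquad
  \frac4\lambda-4vv^*+\frac{2(vy^*+v^*y)}{\sigma}.
\]
Adding $2vv^*$ gives
\[
  \frac3\lambda-\frac1\sigma-vv^*+\frac{vy^*+v^*y}{\sigma}+\frac{yy^*}{\sigma^2}.
\]
This equals $\partial_\lambda\Gamma/\Gamma$, because $\partial_\lambda\sigma=1$, $\partial_\lambda y=-v$ and $\partial_\lambda y^*=-v^*$.

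\emph{3. Monotonicity.} For $n$ modes let $\lambda=(\lambda_1,\ldots,\lambda_n)$, and let $\Gamma_{\lambda,j}$ be the product of the one-mode kernels. Let $\varphi_\lambda$ be the convolution of $\varphi$ with $\prod_i\gamma_{1/\lambda_i-1}(j_i)$, and put
\[
  w=1/\varphi_\lambda,\qquad \Psi(\lambda)=\int\Gamma_{\lambda,j}\,w(j)\,dj.
\]
While all $\lambda_i<1$, the function $w$ is smooth with bounded derivatives, and each entry of $\Gamma_{\lambda,j}$ has Gaussian decay in $j$. We may therefore differentiate under the integral and integrate by parts.

Fix a mode $i$, let $\partial,\bar\partial,v,v^*$ refer to it, and set $\xi=\partial\varphi_\lambda/(\lambda_i\varphi_\lambda)$. The heat equation $\partial_t\gamma_t=\partial\bar\partial\gamma_t$ gives $\partial_{\lambda_i}\varphi_\lambda=-\lambda_i^{-2}\partial\bar\partial\varphi_\lambda$. As $\varphi_\lambda$ is real,
\[
  \partial w=-\lambda_i\xi w,\qquad \bar\partial w=-\lambda_i\bar\xi w,\qquad
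  \partial_{\lambda_i}w+\lambda_i^{-2}\partial\bar\partial w=2|\xi|^2w.
\]
Together with~(\ref{eq:pde}), this yields
\begin{align*}
  \partial_{\lambda_i}\Psi
  &=\int\Gamma\Bigl(\partial_{\lambda_i}w+\frac{\partial\bar\partial w}{\lambda_i^2}
    +\frac2{\lambda_i}\bigl(v\,\partial w+v^*\bar\partial w\bigr)+2vv^*w\Bigr)dj\\
  &=2\int (v^*-\xi)\,\Gamma\,(v-\bar\xi)\,w\,dj.
\end{align*}
For fixed $j$, the factor $v^*-\xi$ is a function of the row index, and $v-\bar\xi$ is the conjugate of the same function of the column index. Thus $\partial_{\lambda_i}\Psi$ is positive semidefinite for every $i$.

At $\lambda_i=1-\eta_i$ we have $\varphi_\lambda=\varphi*\gamma$, so $\Psi$ is the kernel of $\Theta^{-1}\int\cK_j/(\varphi*\gamma)(j)\,dj$. As $\lambda_1=\cdots=\lambda_n\to1$, we have $\varphi_\lambda\to\varphi$ almost everywhere. By dominated convergence, $\Psi$ tends to the kernel of $\int\cM_j/\varphi(j)\,dj$, which completes the proof.
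\end{proof}

\section{Upper bound on the two-way locking capacity}
\label{sec:upper}

In this section the $n$ links may have different transmissivities $\eta_i$, and each may point from Alice to Bob or from Bob to Alice. Eve heterodynes every mode as it arrives and obtains $J\in\CC^n$. A \emph{guessing strategy} orders the key values as a function of $(U,J)$, and $\rk(K)$ is the position of $K$ in that order, cf.~\cite{Arikan}. The \emph{guesswork} of the protocol is
\[
  \cG:=\inf_{\text{strategies}}\EE\bigl[\mathbf 1_{\{K=K'\}}\rk(K)\bigr].
\]

\begin{theorem}
\label{thm:guess}
Every protocol with $n$ pure-loss links and noiseless channels of total dimension $d$ satisfies
\[
  \cG\le d\,\prod_{i=1}^n(1-\eta_i)^{-2}.
\]
\end{theorem}

\begin{proof}
\emph{1.} Before each lossy link, let the sender test whether the input has at most $m$ photons, and replace it by the vacuum if not. These local channels converge strongly to the identity as $m\to\infty$, so the law of $(K,K',U,J)$ converges in total variation. Since $\rk\le N$, the guesswork converges too. We may thus assume that all channel inputs are finite-dimensional.

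Sending $\rho$ through a map $\mathcal C$ gives $\tr_R[(\rho^T\ox\mathbf 1)\,\Omega(\mathcal C)]$, where $\Omega(\mathcal C)$ is the unnormalized Choi operator. This is a completely positive operation of the sender on the input and on the half $R$ of $\Omega(\mathcal C)$. Once the transcript $u$ is fixed, the protocol therefore consists of local completely positive maps acting on the two parties' halves of the Choi operators, cf.~\cite{CDP}. So there are bounded operators $F^A_{uk},F^B_{uk'}\ge0$, not depending on the channels, such that $(U,K,K',J)$ has the density
\[
  p(u,k,k',j)=\tr\bigl[(F^A_{uk}\ox F^B_{uk'})\,\bigl(\Omega(\cK_j)\ox\proj\Phi\bigr)\bigr],
  \qquad \ket\Phi=\sum_{x=1}^d\ket{xx}.
\]

\emph{2.} Run the same protocol with $\cM_j$ in place of $\cK_j$, and with the noiseless channels measured in their standard basis, with outcome $x$. This defines the probability density
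\[
  q(u,k,k',j,x)=\tr\bigl[(F^A_{uk}\ox F^B_{uk'})\,\bigl(\Omega(\cM_j)\ox\proj{xx}\bigr)\bigr]
  =a_{ukx}(j)\,b_{uk'x}(j).
\]
It factorizes, with $a,b\ge0$, because $\Omega(\cM_j)\ox\proj{xx}$ is a product operator between Alice and Bob. Put
\[
  \varphi_{ukx}=\frac{b_{ukx}}{\sum_{k'}b_{uk'x}},\qquad
  \pi(k|u,j)=\frac1d\sum_x(\varphi_{ukx}*\gamma)(j),
\]
with $\varphi_{ukx}=1/N$ where the denominator vanishes. Then $\pi(\cdot|u,j)$ is a probability distribution. Eve guesses in decreasing order of $\pi$, so that $\rk(k)\le1/\pi(k|u,j)$.

\emph{3.} Fix $u,k$ and $c>0$, and let $\psi_x=(\varphi_{ukx}+c)*\gamma$. Then $\sum_x\psi_x(j)=d\,(\pi(k|u,j)+c)$, and the Cauchy--Schwarz inequality gives
\[
  \proj\Phi\le d\,\bigl(\pi(k|u,j)+c\bigr)\sum_x\frac{\proj{xx}}{\psi_x(j)}.
\]
Using this, and then Proposition~\ref{prop:ineq} for each $x$, we find
\begin{align*}
  \int\frac{p(u,k,k,j)}{\pi(k|u,j)+c}\,dj
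  &\le d\sum_x\int\frac{\tr\bigl[(F^A_{uk}\ox F^B_{uk})(\Omega(\cK_j)\ox\proj{xx})\bigr]}{\psi_x(j)}\,dj\\
  &\le d\,\Theta\sum_x\int\frac{a_{ukx}(j)\,b_{ukx}(j)}{\varphi_{ukx}(j)+c}\,dj
   \;\le\; d\,\Theta\sum_{x,k'}\int q(u,k,k',j,x)\,dj.
\end{align*}
Summed over $u$ and $k$, the right hand side is $d\,\Theta$. Now let $c\to0$ by monotone convergence.
\end{proof}

When all links point to Bob and $d=1$, the distribution $\pi$ has a simple meaning. Eve doubles the noise on her estimate of Bob's amplitudes. She then simulates Bob's receiver on the coherent states with these amplitudes, conditioned on the transcript she has heard.

\begin{corollary}
\label{cor:converse}
Suppose that such a protocol has error $\epsilon$ and satisfies~(\ref{eq:locked}) for the heterodyne measurement, with $\theta:=1-\epsilon-\delta/2>0$. Then
\[
  \log\frac Nd\le2\sum_{i=1}^n\log\frac1{1-\eta_i}+\log\frac2{\theta^2}.
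\]
In particular $\LLb(\eta)\le2\PP(\eta)$.
\end{corollary}

\begin{proof}
For every strategy, (\ref{eq:locked}) gives $\Pr\{\rk(K)\le\ell\}\le\ell/N+\delta/2$. Hence
\[
  \EE\bigl[\mathbf 1_{\{K=K'\}}\rk(K)\bigr]
  =\sum_{\ell\ge0}\Pr\{K=K',\ \rk(K)>\ell\}
  \ge\sum_{\ell\ge0}\Bigl(\theta-\frac\ell N\Bigr)_+\ge\frac{N\theta^2}2,
\]
and Theorem~\ref{thm:guess} applies.
\end{proof}

\begin{remark}
\label{rem:scope}
The corollary asks for secrecy against a single attack, which is passive, acts on each mode separately and stores nothing quantum. It therefore also bounds the key rate against individual attacks, and against bounded, noisy or short-lived quantum memory, as long as Eve receives the lost light.

It covers repeaters as well. Take a network of pure-loss links, each used once per round, and a cut separating Alice from Bob. Merging the nodes on each side into one party gives a protocol as above. So the weakly-locked key rate is at most $2\sum_e\PP(\eta_e)$, summed over the links crossing the cut. The minimum of $\sum_e\PP(\eta_e)$ over cuts is the composable capacity of the network~\cite{Pirandola-net}, and the gain is again at most two.
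\end{remark}

The exponent in Theorem~\ref{thm:guess} cannot be improved when at least half of the light is lost.

\begin{theorem}
\label{thm:tight}
Let $\cG_n$ be the supremum of $\cG$ over protocols with $d=1$ and $n$ links of transmissivity $\eta\le\frac12$. Then
\[
  \lim_{n\to\infty}\frac1n\log\cG_n=2\log\frac1{1-\eta}.
\]
\end{theorem}

\begin{proof}
Only the lower bound is left. Alice sends independent coherent states whose amplitudes $X$ at Bob's end have law $\gamma_s$, and Bob heterodynes. Then $Y=X+\Xi_B$ and $J=X+\Xi_E$, with independent noises of laws $\gamma_1$ and $\gamma_r$. Call this source $P$.

We design the post-processing for a different source $\widetilde P$. In it, $X$ is unchanged, $\Xi_B\sim\gamma_x$ for some $x>0$, and $\Xi_E=-r\,\Xi_B+\Xi'$ with an independent $\Xi'\sim\gamma_{r(1+r)}$. Put $t=(1+r)x+r$. Then
\[
  D:=D(\widetilde P\|P)=(x-1-\log x)+\bigl(rx+r-\log(1+r)\bigr)=t-1-\log\bigl((1+r)x\bigr).
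\]
Under $\widetilde P$ the variance of $Y-J$ is $(1+r)t$, so that
\[
  I(Y:X)-I(Y:J)\;\longrightarrow\;R_0:=\log\frac{(1+r)t}{x}\qquad(s\to\infty).
\]
Fix $0<R<R_0$, take $s$ large, and quantize $X$ and $Y$ finely. Reconciliation and privacy amplification~\cite{Maurer,AC,BBCM} then give protocols with $N\ge e^{nR}$ in which, under $\widetilde P^{\ox n}$, both the error and the left hand side of~(\ref{eq:locked}) tend to zero.

For every strategy, the event $\{K=K',\ \rk(K)>N/2\}$ thus has probability at least $\frac12-o(1)$ under $\widetilde P^{\ox n}$. By the law of large numbers, $d\widetilde P^{\ox n}/dP^{\ox n}\le e^{nD+o(n)}$ outside a set of vanishing $\widetilde P^{\ox n}$-probability. So the event has true probability at least $e^{-nD-o(n)}$, and $\cG_n\ge e^{n(R-D)-o(n)}$. Finally,
\[
  R_0-D=2\log(1+r)+\log t+1-t.
\]
Here $t$ ranges over $(r,\infty)$, and since $r\le1$ we may let $t\to1$.
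\end{proof}

These protocols profit from exponentially rare noise patterns. They do not show that the capacity bound $2\PP(\eta)$ is attained.

\section{Lower bound: beating the repeaterless rate}
\label{sec:lower}

We need the following variant of the Devetak--Winter theorem~\cite{DW}, which is proved in Appendix~\ref{app:coding}. Once the composable rate is positive, Eve's Holevo information may be replaced by her accessible information.

\begin{proposition}
\label{prop:coding}
Let Bob, Alice and Eve hold the parts $X$, $A$ and $E$ of independent copies of a state in which $X$ is classical with finitely many values and $S(E)<\infty$. If $I(X:A)>I(X:E)$, then every rate below $I(X:A)-\Iacc(X:E)$ is attained by weakly-locked protocols with $d=1$ and $\epsilon,\delta\to0$.
\end{proposition}

We also use a theorem of Holevo~\cite[Thm.~2]{Holevo}. If a thermal state with mean photon number $m>0$ is displaced by an amplitude of law $\gamma_s$, then the accessible information about the displacement is $\log\frac{1+m+s}{1+m}$. As usual, $g(x)=(x+1)\log(x+1)-x\log x$.

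\begin{theorem}
\label{thm:lower}
For all $0<\eta<1$,
\[
  \LL(\eta)\ge1+\Bigl(2-\frac1\eta\Bigr)\PP(\eta)>\PP(\eta).
\]
The ratio of this lower bound to $\PP(\eta)$ is at least $1/\log2>1.44$ for $\eta\le\frac12$, and tends to $\frac32$ as $\eta\to0$.
\end{theorem}

\begin{proof}
Alice sends half of a two-mode squeezed vacuum with mean photon number $\bar n$ per mode, and keeps the other half $A$. Bob heterodynes, with outcome $Y$. Given $Y$, the state of $AE$ is a two-mode squeezed vacuum with mean photon number
\[
  m=\frac{(1-\eta)\bar n}{1+\eta\bar n},
\]
displaced by amplitudes proportional to $\overline Y$ and $Y$. The unconditional marginals are thermal, with $\bar n$ and $(1-\eta)\bar n$ photons. Therefore
\begin{equation}
  \label{eq:infos}
  \begin{gathered}
  I(Y:A)=g(\bar n)-g(m)\;>\;I(Y:E)=g\bigl((1-\eta)\bar n\bigr)-g(m),\\
  \Iacc(Y:E)=\log\frac{1+(1-\eta)\bar n}{1+m}.
  \end{gathered}
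\end{equation}
Let $X$ be a finite quantization of $Y$. This does not increase either of Eve's quantities. Under refinement, $I(X:A)\to I(Y:A)$, by martingale convergence and lower semicontinuity of the relative entropy. Proposition~\ref{prop:coding} now gives $\LL(\eta)\ge I(Y:A)-\Iacc(Y:E)$.

As $\bar n\to\infty$, we have $g(\bar n)-\log\bar n\to1$ and $m\to1/r$. Writing $P=\PP(\eta)$, the rate tends to
\[
  1+P-\frac Pr=1+\Bigl(2-\frac1\eta\Bigr)P.
\]
This exceeds $P$ because $P=\log(1+r)<r$. Its ratio to $P$ is $1+\frac1P-\frac1{e^P-1}$, whose derivative $-P^{-2}+(2\sinh\frac P2)^{-2}$ is negative. The ratio tends to $\frac32$ as $P\to0$, and equals $1/\log2$ at $P=\log2$.
\end{proof}

\section{Coherent states give no first-order gain}
\label{sec:laser}

Guha \emph{et al.}~\cite{Guha} showed that without feedback, coherent-state encodings exceed the private capacity by at most one nat per mode. At high loss much more is true, even with public discussion.

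Call a protocol \emph{coherent} if Alice is classical, all lossy links carry coherent states from her to Bob, and the noiseless channels carry only classical symbols $S$. Her amplitudes, messages and key are then functions of her private randomness $W$ and of the messages she has received. Bob's receiver is arbitrary. Let $L_{\mathrm{coh}}^{\leftrightarrow}$ and $\overline L{}_{\mathrm{coh}}^{\leftrightarrow}$ be the two capacities restricted to such protocols.

\begin{theorem}
\label{thm:laser}
For all $0<\eta<1$,
\[
  \log\frac1{1-\eta}\le L_{\mathrm{coh}}^{\leftrightarrow}(\eta)\le\overline L{}_{\mathrm{coh}}^{\leftrightarrow}(\eta)\le\frac\eta{1-\eta}.
\]
In particular both capacities equal $\PP(\eta)\,(1+O(\eta))$ as $\eta\to0$.
\end{theorem}

\begin{proof}
For the lower bound, let Alice send $\ket\alpha$ with $\alpha\sim\gamma_{\bar n}$. The state of $YE$ is the same as in~(\ref{eq:infos}), and $I(Y:\alpha)=\log(1+\eta\bar n)$. As $\bar n\to\infty$,
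\[
  I(Y:\alpha)-I(Y:E)\to\Bigl(1+\frac1r\Bigr)\log(1+r)-1>0,\qquad
  I(Y:\alpha)-\Iacc(Y:E)\to\log(1+r).
\]
Quantize $Y$ and $\alpha$, and apply Proposition~\ref{prop:coding}.

For the upper bound, let $x=x(w,u,s)\in\CC^n$ be the amplitudes that reach Bob. Eve's heterodyne outcome is $J=x+\Xi$, where $\Xi\sim\gamma$ is independent of $(W,U,S,K')$. Bob's operations define bounded operators $F_{usk'}\ge0$ on $B^n$ such that
\[
  p(u,s,k',j|w)=\chi(w,u,s)\,\gamma(j-x)\,\bra xF_{usk'}\ket x,
\]
where $\chi\in\{0,1\}$ indicates that Alice's messages are consistent with $w$. If Bob were handed $\ket{J_i}$ in place of $\ket{x_i}$ in each use, the law would be
\[
  q(u,s,k',j|w)=\chi(w,u,s)\,\gamma(j-x)\,\bra jF_{usk'}\ket j .
\]
Under $q$, the variables $W$ and $K'$ are independent given $(U,S,J)$. So, under $p$,
\[
  I(K:K'|USJ)\le I(W:K'|USJ)\le D(p\|q)
  =\EE\log\frac{\bra xF_{USK'}\ket x}{\bra{x+\Xi}F_{USK'}\ket{x+\Xi}}.
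\]
For $F\ge0$, the function $\log\bra zF\ket z+|z|^2=\log\|F^{1/2}e_z\|^2$ is plurisubharmonic, since $z\mapsto e_z$ is holomorphic. Its average over $z=x+\Xi$ is at least its value at $x$. Hence the last expectation is at most $\EE|\Xi|^2=nr$, and
\[
  H(K|UJ)\le H(S)+H(K|K')+I(K:K'|USJ)\le\log d+H(K|K')+nr.
\]
By Fano's inequality and the continuity of conditional entropy,
$(1-\epsilon-\delta)\log N\le\log d+nr+O(1)$.
Since $\log d=O(n)$, the claim follows.
\end{proof}

\section{Conclusion and open questions}
\label{sec:conclusion}

For general channels, the accessible information and the composable criterion can give vastly different capacities~\cite{Winter}. For pure loss with public discussion they differ by a factor of at most two, at every distance and in every network. The linear decay of the key rate with the transmissivity is already enforced by a heterodyne detector and unlimited classical computation. Still, the two criteria never give the same capacity on a single link, and at high loss a first-order gain requires more than a classical sender of coherent states.

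We have not determined $\LL(\eta)$ exactly. At small $\eta$ it lies between $\frac32\eta$ and $2\eta$ to first order. By Theorem~\ref{thm:tight}, a better upper bound cannot come from bounding the expected number of guesses over all protocols. One would have to treat the logarithm of the rank directly.

Two other extensions seem natural. One is an energy constraint, for which the composable capacity has recently been found~\cite{FMLG,Pirandola-energy}; our upper bound remains valid there but does not use the constraint. The other is thermal noise, where we do not know whether the ratio of the two capacities stays bounded.

\appendix

\section{Weakly-locked key without a pre-shared secret}
\label{app:coding}

Here we prove Proposition~\ref{prop:coding}. It suffices to consider POVMs with finitely many outcomes. For a finite family $a=(a_v)$ of positive trace-class operators and $\alpha>1$, let
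\[
  \nu_\alpha(a)=\sup_{\text{POVM }(Q_j)}\ \sum_j\bigl\|(\tr a_vQ_j)_v\bigr\|_\alpha .
\]
The following lemma is the ensemble form of the additivity hypothesis in~\cite[Sec.~5]{Winter}. Its proof imitates that of the additivity of the accessible information~\cite{DLT}.

\begin{lemma}
\label{lem:renyi}
We have $\nu_\alpha(a\ox b)\le\nu_\alpha(a)\,\nu_\alpha(b)$. If $a_v=\sigma_v/q$ for $q$ states $\sigma_v$, and $\Iacc$ is the accessible information of this uniform ensemble, then
\[
  q^{1-1/\alpha}\,\nu_\alpha(a)=1+(\alpha-1)\Iacc+o(\alpha-1)\qquad(\alpha\to1).
\]
\end{lemma}

\begin{proof}
Given a joint POVM $(Q_j)$, put $Q_{vj}=\tr_1[(a_v\ox\mathbf 1)Q_j]$ and $t_{vj}=\|(\tr b_wQ_{vj})_w\|_\alpha$. For each $j$ choose a nonnegative vector $(c_{vj})_v$ of dual norm one with $\sum_vc_{vj}t_{vj}=\|(t_{vj})_v\|_\alpha$. For any state $\tau$ of the second system, H\"older's inequality gives
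\[
  \sum_{v,j}c_{vj}\tr\tau Q_{vj}\le\sum_j\bigl\|\bigl(\tr(a_v\ox\tau)Q_j\bigr)_v\bigr\|_\alpha\le\nu_\alpha(a).
\]
So the operators $c_{vj}Q_{vj}/\nu_\alpha(a)$ can be completed to a POVM. Therefore $\sum_{v,j}c_{vj}t_{vj}\le\nu_\alpha(a)\nu_\alpha(b)$, which is the first claim.

The second follows by applying $\|p\|_\alpha=1-(\alpha-1)H(p)+o(\alpha-1)$ to the posterior distributions. This expansion is uniform over distributions $p$ on $q$ points.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coding}]
\emph{1. The code.} Identify the alphabet of $X$ with $\mathbb Z_q$. As in~\cite{Maurer}, Bob can transmit a symbol $v$ by publishing $C=v+X$. For a uniform input $V$, the variable $C$ is independent of $XAE$. Hence $I(V:AC)$, $I(V:EC)$ and $\Iacc(V:EC)$ exceed $I(X:A)$, $I(X:E)$ and $\Iacc(X:E)$, respectively, by the same amount $\log q-H(X)$. Given $0<R<I(X:A)-\Iacc(X:E)$, we can therefore choose $R'$ and $\theta>0$ with
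\[
  R'>\Iacc(V:EC),\qquad I(V:EC)+2\theta<R+R'<I(V:AC).
\]
Let $N=\lceil e^{nR}\rceil$ and $T=\lceil e^{nR'}\rceil$, and draw independent uniform codewords $v_{kl}\in\mathbb Z_q^n$ for $k\le N$, $l\le T$. Bob picks $(k,l)$ uniformly, transmits $v_{kl}$, and takes $k$ as the key. Alice's expected decoding error tends to zero by the classical-quantum random coding theorem~\cite{HN}.

Let $\sigma_v$ be Eve's state on $E^nC^n$ for $v\in\mathbb Z_q^n$. Take the typical projector $\Pi$ of the average state and the conditionally typical projectors $\Pi_v$, and put $\hat\sigma_v=\Pi\,\Pi_v\sigma_v\Pi_v\Pi$. Since the entropies are finite, the law of large numbers gives
\[
  \tr\Pi\le e^{n(S(EC)+\theta)},\qquad
  \hat\sigma_v\le e^{-n(S(EC|V)-\theta)}\,\Pi,\qquad
  \epsilon_n:=\EE_v\|\hat\sigma_v-\sigma_v\|_1\to0.
\]
With $\hat\sigma=\EE_v\hat\sigma_v$, define for $Q\ge0$
\[
  \Delta(Q)=\frac1N\sum_k\Bigl|\frac1T\sum_l\tr Q(\hat\sigma_{v_{kl}}-\hat\sigma)\Bigr|,
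\]
and let $\overline\Delta(Q)$ be its mean over the code, for fixed $Q$.

\emph{2. A fixed measurement.} For i.i.d.\ $\zeta_l\ge0$ and $1<\alpha\le2$, symmetrization gives
\[
  \EE\Bigl|\sum_{l\le T}(\zeta_l-\EE\zeta_l)\Bigr|\le2\,\EE\Bigl(\sum_l\zeta_l^2\Bigr)^{1/2}\le2\,(T\,\EE\zeta_1^\alpha)^{1/\alpha}.
\]
Apply this with $\zeta_l=\tr\sigma_{v_{1l}}Q_j$ and sum over $j$. If $a$ is the one-letter uniform ensemble of Eve's states, Lemma~\ref{lem:renyi} yields
\begin{equation}
  \label{eq:mean}
  \sup_{(Q_j)}\sum_j\overline\Delta(Q_j)
  \le2\epsilon_n+2\,T^{1/\alpha-1}\bigl(q^{1-1/\alpha}\nu_\alpha(a)\bigr)^n .
\end{equation}
For $\alpha$ close enough to one this tends to zero, because $R'>\Iacc(V:EC)$.

\emph{3. All measurements at once.} Eve chooses her POVM knowing the code, so, as in~\cite{HLSW}, we need a bound that is uniform in $Q$. Work on the range of $\Pi$, and put
\[
  \omega=\hat\sigma+\frac{\Pi}{\tr\Pi},\qquad
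  Z_v=\omega^{-1/2}\hat\sigma_v\,\omega^{-1/2},\qquad
  \Lambda=e^{n(I(V:EC)+2\theta)}.
\]
Then $\tr\omega\le2$, $0\le Z_v\le\Lambda$ and $\EE Z_v\le\mathbf 1$; in particular $\EE Z_v^2\le\Lambda$. Let
\[
  \mu=\sup\bigl\{\Delta(Q)-\overline\Delta(Q):\ Q\ge0,\ \tr\omega Q\le1\bigr\}\ge0.
\]
The $N$ terms of $\Delta$ are independent. Symmetrize them with random signs $s_k$, and remove the absolute values by the contraction principle~\cite[Thm.~4.12]{LT}. This gives
\[
  \EE\mu\le4\,\EE\Bigl\|\frac1{NT}\sum_{k,l}s_k\,(Z_{v_{kl}}-\EE Z_v)\Bigr\|.
\]
Given the signs, the summands are independent and centered. Their norms, and the norm of their total variance, are at most $\Lambda/(NT)$. By the matrix Bernstein inequality~\cite[Thm.~6.1.1]{Tropp},
\[
  \EE\mu\le4\bigl(\sqrt{2z}+z/3\bigr),\qquad z=\frac{\Lambda\log(2\tr\Pi)}{NT}\longrightarrow0.
\]

By homogeneity, every POVM satisfies $\sum_j\Delta(Q_j)\le\sum_j\overline\Delta(Q_j)+2\mu$. By the triangle inequality, the left hand side of~(\ref{eq:locked}) is therefore at most
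\[
  2\Bigl(\sup_{(Q_j)}\sum_j\overline\Delta(Q_j)+2\mu+\frac1{NT}\sum_{k,l}\|\sigma_{v_{kl}}-\hat\sigma_{v_{kl}}\|_1\Bigr)
\]
for all measurements of Eve. By~(\ref{eq:mean}) the expectation of this bound tends to zero. Hence there are codes for which it and Alice's error both vanish.
\end{proof}

\end{document}
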